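# $Q$ statistics in data depth: the exact second-order term and limit laws of the variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the null hypothesis, the depth-based $Q$ statistic of Liu and Singh is $1/2$ plus a linear term plus a remainder. Gao, Chen, Shi and Yang (2024) bound the remainder by $O_p(m^{-1})$, up to ties, under two conditional independence assumptions. We determine the remainder up to an error that is $o(m^{-1})$ in mean. It consists of explicit degenerate $U$-statistics and an explicit bias, and its order is exactly $m^{-1}$. Our conditions involve neither conditional independence nor symmetry. We verify them for the Mahalanobis, halfspace and spatial depths in every dimension $d\ge2$, in settings where we show that the earlier assumptions fail. The null limit laws of the sum and product statistics follow. The halfspace case rests on a local limit theorem for the integer-valued sample depth.

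**Keywords:** data depth, two-sample test, leave-one-out stability, degenerate $U$-statistic, local limit theorem.

## 1 Introduction

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent samples in $\mathbb R^d$, with empirical distributions $F_m$ and $G_n$. We wish to test $H_0:F=G$. A depth function $D(x;F)$ orders points from the centre of $F$ outwards, and so makes rank methods available in any dimension. Liu and Singh [12] proposed the statistic
$$Q(F_m,G_n)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n 1\{D(X_i;F_m)\le D(Y_j;F_m)\}.$$

Under $H_0$, the linear terms of $Q(F_m,G_n)$ and $Q(G_n,F_m)$ are opposite. The sum and product statistics [5, 6, 9],
$$S_{m,n}=-\frac{mn}{m+n}\{Q(F_m,G_n)+Q(G_n,F_m)-1\},\qquad P_{m,n}=-\frac{mn}{m+n}\Big\{Q(F_m,G_n)Q(G_n,F_m)-\frac14\Big\},$$
therefore depend on the remainders.

Zuo and He [18] gave conditions for a remainder $o_p(m^{-1/2})$. Gnettner, Kirch and Nieto-Reyes [9] filled a gap in that argument and obtained $O_p(m^{-3/4})$. They also found the limit of $S_{m,n}$ for the univariate halfspace depth. Gao, Chen, Shi and Yang [7, Theorem 2] give the bound $O_p(m^{-1})$, up to ties, under two further assumptions, their A5 and A6. Under analogous assumptions, Chen et al. [6] represent $S_{m,n}$ and $P_{m,n}$ through conditional moments of the sample depth, and they identify the limits for the univariate Euclidean depth.

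Three questions remain.

- What is the second-order term of $Q(F_m,G_n)$, and is $m^{-1}$ its exact order?
- Can it be derived under conditions that common multivariate depths satisfy?
- What are the null limits of $S_{m,n}$ and $P_{m,n}$ when $d\ge2$?

The second question matters even for the rate. Assumption A6 of [7] forces $EQ(F_m,G_n)=1/2$, whereas an observation tends to be deeper in its own sample than a fresh observation is. We compute the resulting bias and find that it is nonzero.

Our method is to study how the rank of one point changes when one observation is added. Leave-one-out arguments were applied to $Q$ in [9], and the inequality we use comes from work on cross-validation [1, 2, 4]. For the halfspace depth we must resolve the sample depth at its lattice spacing $1/m$. We do so by isolating a binomial component, an idea from the theory of local limit theorems [14, 16].

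Section 2 states the assumptions and results. Section 3 evaluates the constants, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Second-order expansion of the $Q$ statistic

Throughout, $F=G$ and $m/n\to\varrho\in(0,\infty)$. The variables $X,Y\sim F$ are independent of each other and of the samples. Write $D=D(\cdot;F)$, $D_m=D(\cdot;F_m)$ and $F\phi=\int\phi\,dF$. We assume that $D(X)$ has a continuous distribution. In the general results, $D_m$ may be any jointly measurable estimator that is symmetric in the observations. Define
$$h_m(x,y)=\tfrac12\operatorname{sgn}\{D_m(y)-D_m(x)\},\qquad U_m(y)=\int h_m(x,y)\,dF(x),$$
$$T_m(y)=F\{x:D_m(x)=D_m(y)\},\qquad \Delta_m=U_m-U_{m-1}.$$
Thus $U_m$ is the centred mid-rank and $T_m$ is the mass of ties. Define $h$ and $U$ in the same way from $D$, and put $h_0(x,y)=h(x,y)-U(y)+U(x)$.

A superscript $(i)$ means that $X_i$ is deleted from $X_1,\dots,X_m$, and $(12)$ means that $X_1$ and $X_2$ are deleted. The positive constants $c,C$ may change from line to line.

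### 2.1 Rank decomposition

The remainder in [7, Theorem 2] is
$$R_{mn}=Q(F_m,G_n)-\tfrac12-(G_n-F_m)U.$$
We have $1\{D_m(x)\le D_m(y)\}=\frac12+h_m(x,y)+\frac12 1\{D_m(x)=D_m(y)\}$. The kernels $h_m$ and $h$ are antisymmetric, so $FU_m=FU=0$. These facts give the identity
$$R_{mn}=\iint h_0\,dF_m\,dG_n+(G_n-F_m)(U_m-U)+\tfrac12F_mT_m+(G_n-F)V_m,\tag{1}$$
where
$$V_m(y)=\int(h_m-h)(x,y)\,d(F_m-F)(x)+\tfrac12F_m\{x:D_m(x)=D_m(y)\}.$$

If ties are counted with weight $1/2$, as in [9], we write $R^\circ_{mn}$ for the remainder. It satisfies (1) with the two tie terms deleted.

### 2.2 Leave-one-out inequality

The following is a form of the double-centring argument of [1, 2, 4].

**Lemma 1.** *Let $\phi_k(x)=\phi_k(x;X_1,\dots,X_k)$ be square integrable and symmetric in the observations, with $F\phi_k=0$. Then*
$$E\Big\{\frac1m\sum_{i=1}^m\phi^{(i)}(X_i)\Big\}^2\le\frac{E\phi_{m-1}(Y)^2}{m}+\Big|E\big[(\phi^{(1)}-\phi^{(12)})(X_1)\,(\phi^{(2)}-\phi^{(12)})(X_2)\big]\Big|.$$
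*The last term is at most $E\{\phi_{m-1}(Y)-\phi_{m-2}(Y)\}^2$.*

### 2.3 Assumptions

The first assumption suffices for the rate.

**B0.** $E\{U_m(Y)-U(Y)\}^2=O(m^{-1})$, $E\Delta_m(Y)^2=O(m^{-2})$, and $E\{|\Delta_m(X_m)|+T_m(X_m)+T_m(Y)\}=O(m^{-1})$.

For the expansion, we assume that there are $\kappa\in L^2(F\times F)$ and $\beta,\tau\in L^1(F)$ with the following properties.

**B1.** $m\Delta_m(Y)-\kappa(Y,X_m)\to0$ in $L^2$.

**B2.** $m\Delta_m(X_m)-\beta(X_m)\to0$ in $L^1$.

**B3.** $mT_m(X_m)-\tau(X_m)\to0$ in $L^1$, and $mT_m(Y)$ is uniformly integrable.

**B4.** $m\int\{EU_m(y)-U(y)\}^2\,dF(y)\to0$.

**Remark 1.** Here $\kappa(y,z)$ is the influence of an observation $z$ on the rank of $y$, and $\beta(z)$ is its influence on its own rank. B3 is automatic when there are no ties. Lemma 2 below shows that B1–B4 imply B0 and that $\kappa$ has mean zero in each argument.

### 2.4 Asymptotic expansions

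**Theorem 1.** *Under B0, $E|R_{mn}|=O(m^{-1})$.*

**Theorem 2.** *Assume B1–B4, and put $c_F=E\{\beta(X)-\tau(X)/2\}$. Then*
$$R_{mn}=\frac1{mn}\sum_{i,j}\{h_0(X_i,Y_j)+\kappa(Y_j,X_i)\}-\frac1{m(m-1)}\sum_{i\ne k}\kappa(X_i,X_k)-\frac{c_F}m+\varepsilon_{mn},\tag{2}$$
*where $E|\varepsilon_{mn}|=o(m^{-1})$. The expansion of $Q(G_n,F_m)$ follows by exchanging the samples. That of $R^\circ_{mn}$ follows by replacing $c_F$ with $E\beta(X)$.*

Let $\kappa^s(y,z)=\{\kappa(y,z)+\kappa(z,y)\}/2$. Choose an orthonormal basis $(\varphi_k)$ of the mean-zero functions in $L^2(F)$ consisting of eigenfunctions of $\kappa^s$, with eigenvalues $\lambda_k$. Put
$$\mu_{kl}=E\big[\{h_0(X,Y)+\kappa(Y,X)\}\varphi_k(X)\varphi_l(Y)\big].$$
Let $Z_k,Z_l'$ be independent standard normal variables.

**Corollary 1.** *Under B1–B4,*
$$mR_{mn}\xrightarrow{d}\sqrt\varrho\sum_{k,l}\mu_{kl}Z_kZ_l'-\sum_k\lambda_k(Z_k^2-1)-c_F.$$
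*The limit has variance at least $\varrho/12$, so the order $m^{-1}$ is exact.*

### 2.5 Verifications of assumptions

In the examples, $F$ has a density $f$, and $g$ denotes the density of $D(X)$. The kernel will be
$$\kappa(y,z)=g(t)\big\{\psi(y,z)-E[\psi(X,z)\mid D(X)=t]\big\},\qquad t=D(y),\tag{3}$$
for a function $\psi$ specified in each case. We write $\mathbb S$ for the unit sphere.

**Example 1 (Mahalanobis depth).** Let $D(x)=\{1+(x-\mu)^\top\Sigma^{-1}(x-\mu)\}^{-1}$, where $\mu$ and $\Sigma$ are the mean and covariance of $F$, and let $d\ge1$. Assume that $f$ is continuous, $f(x)\le C(1+|x|)^{-d}$ and $E|X|^4<\infty$. In coordinates where $\mu=0$ and $\Sigma=I$, put
$$\psi(x,z)=D(x)^2\{2x\cdot z+(x\cdot z)^2\}.$$
The univariate Euclidean depth, and the projection depth based on the mean and standard deviation, give the same $Q$ statistics.

**Example 2 (Halfspace depth).** Let $d\ge2$ and $\Psi(u,s)=P(u\cdot X\ge s)$. Put $\Psi_x(u)=\Psi(u,u\cdot x)$ and $f_u(s)=-\partial_s\Psi(u,s)$. The depth is $D(x)=\min_{u\in\mathbb S}\Psi_x(u)$. We assume the following, with $a<1/2$.

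**H1.** On $\{1/2\le|u|\le2\}\times\mathbb R$, the gradient of $\Psi$ is bounded and Hölder continuous of some order $\alpha\in(0,1]$.

**H2.** The density $f$ is continuous on $\{D>0\}$. There are exponents $0<a\le b\le1$ such that
$$(1+|s|)f_u(s)\ge c\,\Psi(u,s)^b\quad\text{if }u\in\mathbb S\text{ and }\Psi(u,s)\le3/4,$$
$$cD(x)^C\le f(x)\le C(1+|x|)^{-d}D(x)^{b-a}\quad\text{if }D(x)>0.$$

For $F$-almost every $x$, the minimizing closed halfspace $H_x$ is unique (Section 5.2). Put $\psi(x,z)=1\{z\in H_x\}$.

**Example 3 (Spatial depth).** Let $d\ge2$ and $s(x)=x/|x|$, with $s(0)=0$. Put $\Lambda(x)=Es(x-X)$ and $D(x)=1-|\Lambda(x)|$. Assume that $f$ is continuous and $f(x)\le C(1+|x|)^{-d-2}$. Put
$$\psi(x,z)=-s(\Lambda(x))\cdot s(x-z).$$

**Theorem 3.** *In Examples 1–3, expansion (2) and Corollaries 1 and 2 hold with $\kappa$ given by (3) and $\beta(y)=\kappa(y,y)$. In Examples 1 and 3, $\tau=0$. In Example 2,*
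$$\beta(y)=\tau(y)=g(D(y)),\qquad c_F=\frac12\int g(t)^2\,dt,\qquad mP\{D_m(X)=D_m(Y)\}\to\int g(t)^2\,dt.$$
*In all three examples, $c_F>0$ if $d\ge2$.*

**Remark 2.** By (2), $m\{EQ(F_m,G_n)-1/2\}\to-c_F$. Hence A6 of [7] fails for all large $m$ in all three examples when $d\ge2$. Also, the error term in [6, Theorem 1] contains $o(m\rho_m)$, where the probability of a tie is assumed to be $o(\rho_m)$. In Example 2 this forces $m\rho_m\to\infty$, so that bound does not make the error negligible.

**Remark 3.** Example 2 contains every finite mixture of nondegenerate normal and multivariate $t$ distributions, with $b=1$ and any $a\in(0,1/2)$. For a single component with location $\mu$ and scatter $\Sigma$,
$$\Psi(u,s)=\bar T\Big(\frac{s-u\cdot\mu}{\sqrt{u^\top\Sigma u}}\Big),\qquad D(x)=\bar T(|\Sigma^{-1/2}(x-\mu)|),$$
where $\bar T$ is a normal or Student survival function. The conditions are checked as follows.

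- H1 holds because $(1+|r|)^k\bar T^{(k)}(r)$ is bounded for $k=1,2$.
- The first inequality of H2 holds for each component on any half-line $s\ge-s_0$, and it is linear in $F$.
- The upper bound on $f$ holds for each component. It passes to the mixture, whose depth dominates a multiple of each component depth.
- If all components are normal, the lower bound follows from $f\ge ce^{-C|x|^2}$ and $D\le Ce^{-c|x|^2}$. Otherwise it follows from $f\ge c(1+|x|)^{-C}$ and $D\le C(1+|x|)^{-c}$.

Compact supports are also allowed. Let $f\propto(1-|x|^2)^p$ on the unit ball, with $p\ge0$. Then $f_u(s)\propto(1-s^2)_+^{p+(d-1)/2}$ and $D(x)\asymp(1-|x|)^{p+(d+1)/2}$. So H1 and H2 hold with
$$a=\frac{d-1}{2p+d+1},\qquad b=\frac{2p+d-1}{2p+d+1},$$
and $g(t)\asymp t^{-a}$ near zero. The uniform law on a disc has $a=1/3$. The uniform law on a ball in $\mathbb R^3$ has $a=1/2$, and the next result shows that this endpoint cannot be included.

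**Theorem 4.** *For the halfspace depth with $d\ge2$, suppose that H1 and H2 hold with $a=1/2$ and that $\int g^2=\infty$. Then $mR^\circ_{mn}\to-\infty$ in probability.*

### 2.6 Some variants

Put
$$Z=\sum_kF(U\varphi_k)Z_k\sim N(0,1/12),\qquad S=c_F+\sum_k\lambda_k(Z_k^2-1).$$

**Corollary 2.** *Under B1–B4,*
$$\Big(\sqrt{\tfrac{mn}{m+n}}\,\{Q(F_m,G_n)-\tfrac12\},\ S_{m,n},\ P_{m,n}\Big)\xrightarrow{d}\Big(Z,\ S,\ Z^2+\frac S2\Big).$$

The limit does not depend on $\varrho$. If $F$ is spherical in Examples 1–3, rotation invariance shows that (3) is orthogonal to radial functions in each argument. Then $U$ lies in the null space of $\kappa^s$, so $Z$ and $S$ are independent. By affine invariance, this extends to elliptical $F$ in Examples 1 and 2. It is a multivariate counterpart of [9, Theorem 2.6(b)].

## 3 Explicit constants

### 3.1 Elliptical populations

Let $F$ in Example 1 be elliptical and standardized, and let $q$ be the density of $W=|X|^2$. Then
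$$\kappa(y,z)=q(|y|^2)\{2y\cdot z+(y\cdot z)^2-|y|^2|z|^2/d\}.$$
Spherical harmonics of degrees one and two split this kernel into orthogonal rank-one kernels. The symmetrization of a kernel $\phi\otimes\chi$ has eigenvalues $\{\langle\phi,\chi\rangle\pm\|\phi\|\|\chi\|\}/2$. The nonzero eigenvalues of $\kappa^s$ are therefore among
$$\frac{E[Wq(W)]\pm\sqrt{d\,E[Wq(W)^2]}}{d},\qquad \frac{E[W^2q(W)]\pm\sqrt{E[W^2]\,E[W^2q(W)^2]}}{d(d+2)}.$$
The first two have multiplicity $d$ each, and the last two have multiplicity $(d-1)(d+2)/2$ each.

Since $c_F$ equals the trace, $S$ is the corresponding combination of four independent chi-square variables. For $F=N(0,1)$, it is a product of two normal variables with variances $1$ and $2/(\sqrt3\pi)$ and covariance $1/\pi$. This agrees with [6, Remark 3].

### 3.2 Normal populations

For normal $F$, integration in the radius gives the following values of $c_F$.

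| Depth | $c_F$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| Mahalanobis | $(d+1)\Gamma(d)/\{2^d\Gamma(d/2)^2\}$ | $3/4$ | $4/\pi$ | $15/8$ | $8/\pi$ |
| Halfspace | $\sqrt\pi\,\Gamma(d-\frac12)/\Gamma(d/2)^2$ | $\pi/2$ | $3$ | $15\pi/8$ | $35/3$ |

The halfspace constant is asymptotic to $2^{d-3/2}$ as $d\to\infty$.

## 4 Conclusion and discussion

The term of order $m^{-1}$ in the $Q$ statistic is determined by the influence of an observation on other ranks, its influence on its own rank, and the ties. Identifying it gives the exact rate and the limits of the sum and product statistics for three standard depths.

We have not verified the assumptions for the projection depth based on the median and the median absolute deviation. Theorem 4 is proved only for the mid-rank version. We give no rate for $m\varepsilon_{mn}$. Finally, the limits depend on $F$, so using them requires a model or estimates of $c_F$ and $\kappa$.

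## 5 Appendix

Throughout, $m$ is sufficiently large.

### 5.1 Main lemmas and their proofs

**Proof of Lemma 1.** By symmetry, the left side equals
$$m^{-1}E\phi_{m-1}(Y)^2+(1-m^{-1})E[\phi^{(1)}(X_1)\phi^{(2)}(X_2)].$$
Integrating first over $X_2$ shows that $\phi^{(12)}(X_1)$ is orthogonal to both $\phi^{(2)}(X_2)$ and $\phi^{(12)}(X_2)$. The same holds with the indices exchanged. We may therefore subtract $\phi^{(12)}$ in both factors. The last assertion is the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Under B1 and B4, $\kappa$ has mean zero in each argument. Moreover, $r_m=U_m-U-m^{-1}\sum_{i}\kappa(\cdot,X_i)$ satisfies*
$$E\{r_m(Y)-r_{m-1}(Y)\}^2=o(m^{-2}),\qquad Er_m(Y)^2=o(m^{-1}).$$

**Proof.** Since $F\Delta_m=0$, B1 gives mean zero in the first argument. Let $\bar\kappa(y)=E\kappa(y,X)$. By B1, $mE[\Delta_m(Y)\bar\kappa(Y)]\to F\bar\kappa^2$. The partial sums of $E[\Delta_m(Y)\bar\kappa(Y)]$ telescope and are bounded, so $\bar\kappa=0$.

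The first estimate now follows from B1 and
$$r_m-r_{m-1}=\Delta_m-\frac{\kappa(\cdot,X_m)}m+\frac1{m(m-1)}\sum_{i<m}\kappa(\cdot,X_i).$$
The Efron–Stein inequality gives $\operatorname{Var}r_m(y)\le mE\{r_m(y)-r_{m-1}(y)\}^2$. Since $Er_m=EU_m-U$, the second estimate follows from B4. ∎

**Lemma 3.** *$EV_m(Y)^2$ is $O(m^{-1})$ under B0 and $o(m^{-1})$ under B1–B4.*

**Proof.** If $D_m(x)>D_m(y)$, then $U_m(x)-U_m(y)\ge\frac12F\{D_m(y)<D_m\le D_m(x)\}$. Together with the corresponding inequality in the other direction, this gives, for all $y$ and $\epsilon\ge0$,
$$F\{x:|U_m(x)-U_m(y)|\le\epsilon\}\le T_m(y)+4\epsilon.\tag{4}$$

Assume B1–B4. For $i=1,2$, let $\mathcal E_i$ be the event that $h_m(X_i,Y)$, $h^{(i)}(X_i,Y)$ and $h^{(12)}(X_i,Y)$ do not share a common nonzero value. We claim that
$$P(\mathcal E_1)\to0,\qquad P(\mathcal E_1\cap\mathcal E_2)=o(m^{-1}).\tag{5}$$

Fix $\eta>0$. Put $\epsilon=\eta/\sqrt m$ and $\sigma_i=|(U_m-U^{(i)})(X_i)|$. By B1, $m^2\Delta_m(Y)^2$ is uniformly integrable. Hence, outside an event of probability $o(m^{-1})$, the six quantities
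$$(U_m-U^{(i)})(Y),\qquad(U^{(i)}-U^{(12)})(Y),\qquad(U^{(i)}-U^{(12)})(X_i),\qquad i=1,2,$$
are at most $\epsilon$ in modulus. The three versions of the rank difference between $Y$ and $X_i$ then lie within $\sigma_i+3\epsilon$ of one another. On $\mathcal E_i$ they are neither all positive nor all negative, so each has modulus at most $\sigma_i+3\epsilon$.

If $\sigma_i>\epsilon$, this gives $|U_m(Y)-U_m(X_i)|\le4\sigma_i$. By (4), this case has probability at most
$$E\big[\{T_m(X_i)+16\sigma_i\}1\{\sigma_i>\epsilon\}\big].$$
This is $o(m^{-1})$, because $m\{T_m(X_i)+16\sigma_i\}$ is uniformly integrable and $P(\sigma_i>\epsilon)\to0$.

If $\sigma_i\le\epsilon$, then $|U^{(12)}(Y)-U^{(12)}(X_i)|\le4\epsilon$. Given $Y,X_3,\dots,X_m$, the events defined by this last inequality for $i=1,2$ are independent. Each has conditional probability at most $T^{(12)}(Y)+16\epsilon$. By B3 and $T_m\le1$, we have $ET_m(Y)^2=o(m^{-1})$. Thus $P(\mathcal E_1)\to0$ and $\limsup mP(\mathcal E_1\cap\mathcal E_2)\le512\eta^2$. Letting $\eta\to0$ proves (5).

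Now put $\phi_{y,k}(x)=(h_k-h)(x,y)-(U_k-U)(y)$. Then
$$V_m(y)=\frac1m\sum_i\phi_y^{(i)}(X_i)+\frac1m\sum_i\Big[(h_m-h^{(i)})(X_i,y)+\tfrac12 1\{h_m(X_i,y)=0\}\Big]-\frac1m\sum_i(U_m-U^{(i)})(y).$$
Take $y=Y$. The third average has second moment $O(m^{-2})$. The second has second moment at most $P(\mathcal E_1)/m+P(\mathcal E_1\cap\mathcal E_2)$.

For the first average, use the identity in the proof of Lemma 1 and integrate over $y$. Lemma 2 and $U(X)\ne U(Y)$ a.s. imply $h_m(X,Y)\to h(X,Y)$ in probability. So the diagonal term is $o(m^{-1})$. The cross term is $E[(A_1-B_1)(A_2-B_2)]$, where
$$A_i=(h^{(i)}-h^{(12)})(X_i,Y),\qquad B_i=(U^{(i)}-U^{(12)})(Y).$$
Since $|A_i|\le1_{\mathcal E_i}$ and $EB_i^2=O(m^{-2})$, it is $o(m^{-1})$ by (5) and Cauchy–Schwarz.

Under B0, take $\eta=1$ and use Markov's inequality in place of uniform integrability. Each $o(m^{-1})$ above becomes $O(m^{-1})$. ∎

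The next lemma will be used to check B4.

**Lemma 4.** *Suppose that $F$ is the image of a measure $w(t,v)\,dt\,dv$ on $(0,t^*)\times\mathbb S$ under a map $x(t,v)$ with $D(x(t,v))=t$. Let $\xi_m=\sqrt m(D_m-D)$ satisfy $E\|\xi_m\|_\infty^2\le C$. Fix $y$ with $t=D(y)\in(0,t^*)$, and suppose that $w$ is bounded near $\{t\}\times\mathbb S$. Suppose also that for almost every $v$ there is a centred, possibly degenerate, normal variable $Z_v$ such that*
$$w(t_m,v)\to w(t,v),\qquad \xi_m(y)-\xi_m(x(t_m,v))\xrightarrow{d}Z_v$$
*whenever $t_m\to t$. Then $\sqrt m\{EU_m(y)-U(y)\}\to0$.*

**Proof.** Substitute $x=x(t+\sigma/\sqrt m,v)$. The quantity in question equals
$$\frac12\iint\big[E\operatorname{sgn}\{\xi_m(y)-\xi_m(x)-\sigma\}+\operatorname{sgn}\sigma\big]\,w(t+\sigma/\sqrt m,v)\,d\sigma\,dv.$$
The bracket has modulus at most $2P(2\|\xi_m\|_\infty\ge|\sigma|)\le C/(1+\sigma^2)$. For small fixed $\eta$, the range $|\sigma|>\eta\sqrt m$ therefore contributes $O(m^{-1/2})$. Dominated convergence applies on the rest. The limiting integrand $[E\operatorname{sgn}(Z_v-\sigma)+\operatorname{sgn}\sigma]\,w(t,v)$ is odd in $\sigma$. ∎

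We also use three standard facts about empirical processes.

- A uniformly bounded VC-subgraph class is Glivenko–Cantelli and Donsker, and satisfies $mE\sup_\phi|(F_m-F)\phi|^2\le C$ [17, Sections 2.4–2.6 and 2.14].
- By the relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1], there is an event $\mathcal G$ with $P(\mathcal G^c)\le m^{-10}$ on which every halfspace and every slab $B$ satisfies
$$|F_m(B)-F(B)|\le C\big\{\sqrt{F(B)\log m/m}+\log m/m\big\}.\tag{6}$$
- Let $\Xi_m(t)$ be the supremum of $|F_m(H)-F(H)|$ over halfspaces with $F(H)\le t$. By [8, Proposition 2.1],
$$E\,\Xi_m(t)\le C\sqrt{t\log(e/t)/m}\qquad\text{for }(\log m)^2/m\le t\le1.\tag{7}$$

### 5.2 Lemmas for the halfspace depth

In this subsection, H1 and H2 hold with $a\le1/2$. Put
$$\ell=\log m,\qquad J=\lceil\ell^2\rceil,\qquad\delta=J/m,\qquad K=mD_m.$$
Call $u\in\mathbb S$ *minimal* at $x$ if it attains $D(x)$, and *sample-minimal* if it attains $D_m(x)$.

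By H1, $D$ is Lipschitz. Place the origin at a deepest point, and put $t^*=D(0)\in(0,1/2]$. The set $\{D=0\}$ is $F$-null, since it misses the interior of the convex hull of the support.

Since $\Psi(u,0)\ge t^*$ and $f_u\le C$, the first statement below holds. Integrating $-\partial_s\log\Psi\ge c/(1+|s|)$ gives the second:
$$\Psi_x(u)\le t<t^*\ \Longrightarrow\ u\cdot x\ge c(t^*-t),\qquad\qquad |x|\le CD(x)^{-C}.\tag{8}$$
Apply (6) to a minimal and a sample-minimal halfspace. On $\mathcal G$, for every $x$ and every sample-minimal $u$ at $x$, we obtain
$$|D_m(x)-D(x)|+|\Psi_x(u)-D(x)|\le C\big\{\sqrt{D(x)\ell/m}+\ell/m\big\}\le C\ell^{-1/2}\{D(x)+\delta\}.\tag{9}$$

**Lemma 5.** *Let either $\nu=F$ and $\epsilon>0$, or $\nu=F_m$ and $\epsilon=\delta$ on the event $\mathcal G$. For $t\ge0$, the shell $\mathcal S=\{x:|D(x;\nu)-t|\le\epsilon\}$ satisfies*
$$F(\mathcal S)\le C\epsilon(t+\epsilon)^{-a}.$$
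*Suppose further that $t\ge20\epsilon$, and that $u\cdot x\ge s_0>0$ whenever $x\in\mathcal S$ and $u$ attains $D(x;\nu)$. Then, for every $v\in\mathbb S$,*
$$\int_0^\infty1\{rv\in\mathcal S\}\,\frac{dr}r\le C\epsilon t^{-b}(1+1/s_0).\tag{10}$$

**Proof.** First let $t\ge20\epsilon$. Take $x\in\mathcal S$ and $u$ attaining $D(x;\nu)$, and put $s=u\cdot x$ and $p=\Psi(u,s)$. Halfspaces and slabs satisfy $|\nu(B)-F(B)|\le\{F(B)+\epsilon\}/100$. Hence $0.9t\le p\le1.1t$. Also $p\le3/4$, by (9) in the sample case.

For $r\ge0$, as long as $\Psi(u,s+r)\ge p/2$, H2 gives
$$p-\Psi(u,s+r)\ge cp^b\log\{1+r/(1+|s|)\}.$$
We have $3\epsilon\le p/2$ and $\epsilon t^{-b}\le1$. So for $r=C\epsilon t^{-b}(1+|s|)$ with $C$ large, the slab $\{z:s\le u\cdot z<s+r\}$ has $F$-mass at least $3\epsilon$. Its $\nu$-mass then exceeds $2\epsilon$. Thus every $x_1$ with $u\cdot x_1\ge s+r$ has $D(x_1;\nu)<t-\epsilon$. Taking $x_1$ on the ray through $x$ proves (10).

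If $t\le t^*/2$, then (8) permits $s_0=c$, and H2 gives $f(x)|x|^d\le Ct^{b-a}$ on $\mathcal S$. Integration in polar coordinates yields $F(\mathcal S)\le C\epsilon t^{-a}$.

If $t>t^*/2$, the convex set $\{D(\cdot;\nu)\ge t-\epsilon\}$ lies in a fixed ball. Every point of $\mathcal S$ belongs to this set and is within $C\epsilon$ of its complement. The volume of $\mathcal S$ is therefore at most $C\epsilon$ times the surface area of the ball. Since $f$ is bounded, $F(\mathcal S)\le C\epsilon$.

Summing the bound for $\nu=F$ over a geometric partition gives $F\{D\le t\}\le Ct^{1-a}$. This settles the case $t<20\epsilon$, since then $\mathcal S\subset\{D\le25\epsilon\}$. ∎

In particular, $D(X)$ has a density $g(t)\le Ct^{-a}$. By (9), on $\mathcal G$ and for all $y$,
$$mF\{x:|K(x)-K(y)|\le J\}\le CJ\{D(y)+\delta\}^{-a}.\tag{11}$$

We next introduce coordinates. By (8) and H2, $r\mapsto D(rv)$ is strictly decreasing wherever its value is in $(0,t^*)$. Let $x(t,v)$ be the point of depth $t$ on this ray.

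A minimal direction at $x(t,v)$ is an outer normal of the convex body $\{D\ge t\}$, which contains the origin in its interior. A convex body has a unique normal at almost every boundary point. So for every $t\in(0,t^*)$, the minimal direction $u$ at $x=x(t,v)$ is unique for almost every $v$.

The function $r\mapsto\Psi_{rv}(u)$ touches $r\mapsto D(rv)$ from above at $x$. Wherever the latter is differentiable, its derivative is therefore $-\omega(t,v)$, where $\omega(t,v)=f_u(u\cdot x)\,u\cdot v$. A change of variables shows that $F$ is the image of $w(t,v)\,dt\,dv$, where
$$w(t,v)=\frac{f(x)|x|^{d-1}}{\omega(t,v)}.$$
We may thus take $g(t)=\int w(t,v)\,dv$.

By (8) and H2, $w$ is bounded for $t$ in compact subsets of $(0,t^*)$. At a point with a unique minimal direction, compactness shows that nearly minimal directions at nearby points converge to that direction. In particular, $w(\cdot,v)$ is continuous there.

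The next lemma is a quantitative form of the strict convexity of depth regions. It uses the tilting argument behind Dupin's barycentre theorem; see [15].

**Lemma 6.** *Let $L\ge1$, $0<\theta\le1$ and $\gamma=c_0\theta(\theta/L^3)^{1/\alpha}$, where $c_0>0$ is small and depends only on $F$. Suppose that $u\in\mathbb S$ and*
$$|x_1|\le L,\quad|x-x_1|\ge\theta,\quad f_u(u\cdot x_1)\ge1/L,\quad\Psi_{x_1}(u)<\min\{D(x),D(x_1)\}+\frac{\gamma}{4L}.$$
*Then $u\cdot(x_1-x)\ge\gamma$. In particular, if $x\ne x_1$ have the same depth in $(0,t^*)$, then $x$ lies in no minimal halfspace at $x_1$.*

**Proof.** Put $\eta=2\gamma/\theta\le1/2$ and $u_\pm=u\pm\eta(x_1-x)/|x_1-x|$. Suppose that $u\cdot(x_1-x)<\gamma$. Then $u_-\cdot(x-x_1)>\gamma$, so
$$\Psi(u_-,u_-\cdot x_1+\gamma)\ge D(x),\qquad\Psi(u_+,u_+\cdot x_1)\ge D(x_1).$$
Add these inequalities and expand about $(u,u\cdot x_1)$ using H1. The linear terms from the two tilts cancel, leaving
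$$-\frac\gamma{2L}<-\frac\gamma L+C(\eta L)^{1+\alpha}.$$
The last term is at most $2C(2c_0)^\alpha\gamma/L$. This is a contradiction when $c_0$ is small. ∎

We can now prove the local limit theorem. For measurable $\Omega\subset\mathbb S$, put
$$\Pi_j(y,\Omega)=mF\{x:K(x)=K(y)+j,\ x/|x|\in\Omega\}.$$
For fixed $A>0$, put $\mathcal Y=\{y:\ell^{-A}\le D(y)\le t^*-\ell^{-A}\}$.

**Lemma 7.** *Let $j\in\{-1,0,1\}$.*

*(i) For all $y\in\mathcal Y$, $E\Pi_j(y,\mathbb S)^2\le CD(y)^{-2a}$.*

*(ii) For fixed $\Omega$ and fixed $y$ with $t=D(y)\in(0,t^*)$, $\Pi_j(y,\Omega)\to\int_\Omega w(t,v)\,dv$ in $L^2$.*

**Proof.** We first prove both assertions for the average $\bar\Pi=J^{-1}\sum_{k=0}^{J-1}\Pi_k$. We then show that
$$\sup_{y\in\mathcal Y,\ \Omega}E\{\Pi_j(y,\Omega)-\bar\Pi(y,\Omega)\}^2\to0.\tag{12}$$
All these variables are at most $m$, so $\mathcal G^c$ is negligible throughout.

*Step 1: the average.* By (11), $\bar\Pi\le CD(y)^{-a}$ on $\mathcal G$. This gives (i) for $\bar\Pi$.

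For (ii), take any sequence of samples in $\mathcal G$. Fix $v$ such that $x(t,v)=r_0v$ has a unique minimal direction. By (9), sample-minimal directions at $rv$ converge to this direction as $r\to r_0$ and $m\to\infty$. In particular, $K(rv)$ is nonincreasing near $r_0$.

For $r<r_1$ near $r_0$, the difference $K(rv)-K(r_1v)$ lies between the sample counts of two slabs of the form
$$\{z:r\,u\cdot v\le u\cdot z<r_1u\cdot v\}.$$
For the lower bound, take $u$ sample-minimal at $rv$. For the upper bound, take it sample-minimal at $r_1v$. If $r,r_1\to r_0$ and $r_1-r=O(\delta)$, then (6) and $\sqrt{J\ell}=o(J)$ give
$$K(rv)-K(r_1v)=m(r_1-r)\,\omega(t,v)+o(J).$$
By (9), the set $\{r:K(y)\le K(rv)<K(y)+J\}$ is an interval shrinking to $r_0$. The last display shows that its length is $(1+o(1))\delta/\omega(t,v)$.

Integrate $f(rv)r^{d-1}$ over this interval and then over $v\in\Omega$. Inequality (10) supplies domination. Hence $\bar\Pi\to\int_\Omega w(t,v)\,dv$ uniformly on $\mathcal G$.

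*Step 2: localization.* Let $y\in\mathcal Y$, $t=D(y)$ and $\epsilon=\ell/\sqrt m$. Define $\mathcal B=\{x:|D(x)-t|\le\epsilon\}$, and for $x\in\mathcal B$ put
$$\mathcal U_x=\{u\in\mathbb S:\Psi_x(u)\le t+2\epsilon\},\qquad\tilde K(x)=\min_{u\in\mathcal U_x}\#\{i:u\cdot X_i\ge u\cdot x\}.$$
On $\mathcal G$, (9) shows that $\tilde K=K$ on $\mathcal B$ and that $\{x:|K(x)-K(y)|\le J\}\subset\mathcal B$.

By (8) and H2, there is a fixed power $L$ of $\ell$, with $L\ge\max(J,\ell^{A+1})$, such that
$$|x|\le L,\qquad u\cdot x\ge1/L,\qquad f_u(u\cdot x)\ge1/L\qquad(x\in\mathcal B,\ u\in\mathcal U_x).$$
Put $\theta=L^{-7}$, and take $\gamma$ from Lemma 6. Define
$$\phi(k)=1\{k=j\}-J^{-1}1\{0\le k<J\},\qquad\Phi(x)=\phi(\tilde K(x)-\tilde K(y)).$$
Up to $o(1)$, the expectation in (12) is at most
$$m^2\iint_{\mathcal B\times\mathcal B}\big|E[\Phi(x)\Phi(x_1)]\big|\,dF(x)\,dF(x_1).\tag{13}$$

*Step 3: close pairs.* Consider the part of (13) where $x$ is within $\theta$ of $x_1$ or of $y$. The direction of $x$ then lies in one of two caps of chordal radius $2L\theta$. Their total measure is at most $CL\theta$, because $d\ge2$.

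On $\mathcal G$, (10) and $f(x)|x|^d\le C$ show that such $x$ with $\Phi(x)\ne0$ have $F$-mass at most $C\delta L^3\theta$. By (11), the points $x_1$ with $\Phi(x_1)\ne0$ have mass at most $C\delta L$. This part of (13) is thus at most $CJ^2L^4\theta+o(1)$, which tends to zero.

*Step 4: separated pairs.* Now suppose that $x$ is at distance at least $\theta$ from both $x_1$ and $y$. Since $3\epsilon<\gamma/(4L)$, Lemma 6 shows that $x$ is at distance at least $\gamma$ from every halfspace used in $\tilde K(x_1)$ or $\tilde K(y)$.

Put $\zeta=\gamma/(2L)$. Let $B_0$ be the open ball of radius $1/L$ about the origin. Let $B_1$ be the open ball of radius $\zeta/L$ about $(1+\zeta)x$. Every point of $B_1$ is at distance less than $\gamma$ from $x$. Consequently:

- $B_0$ misses every halfspace used in $\tilde K(x)$, $\tilde K(x_1)$ or $\tilde K(y)$.
- $B_1$ lies in every halfspace used in $\tilde K(x)$, and misses every halfspace used in $\tilde K(x_1)$ or $\tilde K(y)$.

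Since $D$ is Lipschitz, $D\ge t/2$ on both balls. By H2, each has $F$-mass at least $\ell^{-C}$.

Condition on the set of indices of the $M$ observations in $B_0\cup B_1$, and on the values of all other observations. Then $\tilde K(x_1)$ and $\tilde K(y)$ are fixed. In contrast, $\tilde K(x)$ is a constant plus a $\operatorname{Bin}(M,q)$ variable, where $q=F(B_1)/F(B_0\cup B_1)$. By the Chernoff bound, $Mq(1-q)\ge m^{0.9}$ outside an event of probability at most $m^{-10}$.

By Fourier inversion, consecutive binomial probabilities differ by at most
$$\int_{-\pi}^{\pi}|s|\,e^{-cMq(1-q)s^2}\,ds\le\frac C{Mq(1-q)}.$$
The conditional mean of $\Phi(x)$ is an average of differences of binomial probabilities whose arguments are at most $J$ apart. Its modulus is therefore at most $CJm^{-0.9}$.

Since $\Phi(x_1)$ is fixed by the conditioning, Lemma 5 and (11) bound this part of (13) by
$$Cm^2Jm^{-0.9}\,F(\mathcal B)\,E\int_{\mathcal B}|\Phi|\,dF+o(1)\le\ell^Cm^{-0.4}+o(1).$$
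This proves (12). ∎

### 5.3 Proofs of theorems

**Proof of Theorem 1.** Consider the terms of (1). The kernel $h_0$ is bounded and has mean zero in each argument, so the first term is $O(m^{-1})$ in $L^2$. Conditioning on the $X$-sample gives the same bound for $G_n(U_m-U)$ and, by Lemma 3, for $(G_n-F)V_m$. Also, $EF_mT_m=ET_m(X_m)=O(m^{-1})$. Finally,
$$F_m(U_m-U)=\frac1m\sum_i(U_m-U^{(i)})(X_i)+\frac1m\sum_i(U^{(i)}-U)(X_i).\tag{14}$$
The first average is $O(m^{-1})$ in $L^1$ by B0. The second is $O(m^{-1})$ in $L^2$ by Lemma 1. ∎

**Proof of Theorem 2.** By Lemma 3, $(G_n-F)V_m$ is $o(m^{-1})$ in $L^2$. By Lemma 2,
$$G_n(U_m-U)=\frac1{mn}\sum_{i,j}\kappa(Y_j,X_i)+G_nr_m,\qquad E(G_nr_m)^2=\frac{Er_m(Y)^2}n=o(m^{-2}).$$
By B2, B3, symmetry and the law of large numbers,
$$\sum_i(U_m-U^{(i)})(X_i)\to E\beta(X),\qquad mF_mT_m\to E\tau(X)\qquad\text{in }L^1.$$
The second average in (14) equals
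$$\frac1{m(m-1)}\sum_{i\ne k}\kappa(X_i,X_k)+\frac1m\sum_ir^{(i)}(X_i).$$
Its last term is $o(m^{-1})$ in $L^2$, by Lemmas 1 and 2. Substitution in (1) gives (2). The same proof applies when the tie terms are deleted. ∎

**Proof of Corollaries 1 and 2.** Take any kernel with mean zero in each argument. Either type of double average in (2), multiplied by $m$, then has $L^2$ norm at most $C$ times the norm of the kernel. We may therefore truncate the expansions of the kernels in the basis $(\varphi_k)$. For finite expansions, the limit in Corollary 1 follows from the central limit theorem and the law of large numbers.

Next we bound its variance. If $\Theta$ is an independent uniform variable on $[-\frac12,\frac12]$, then $U_m(Y)+\Theta T_m(Y)$ has that same uniform law given the sample. So for $\chi\in C^2$, Taylor's formula gives
$$F\chi(U_m)=\int_{-1/2}^{1/2}\chi+O(FT_m^2).$$
Since $EFT_m^2=o(m^{-1})$, we have $m\{F\chi(U_m)-F\chi(U_{m-1})\}\to0$ in $L^1$. By B1 and Lemma 2, this quantity differs from $\int\chi'(U(y))\kappa(y,X_m)\,dF(y)$ by $o(1)$ in $L^1$. Hence $E[\kappa(Y,X)\mid X,U(Y)]=0$.

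Almost surely, $h_0(X,Y)$ is a function of $U(X)$ and $U(Y)$, so it is orthogonal to $\kappa(Y,X)$. Thus $\sum\mu_{kl}^2\ge Eh_0^2=1/12$. The two series in the limit are uncorrelated, which gives the variance bound.

For Corollary 2, add the expansions of the two $Q$ statistics. The terms in $U$ and $h_0$ cancel, and
$$S_{m,n}=c_F+\frac{mn}{m+n}\Big\{\frac{\sum_{i\ne k}\kappa^s(X_i,X_k)}{m(m-1)}+\frac{\sum_{j\ne l}\kappa^s(Y_j,Y_l)}{n(n-1)}-\frac{2\sum_{i,j}\kappa^s(X_i,Y_j)}{mn}\Big\}+o_p(1).$$
The expression in braces has the form of the kernel two-sample statistic of [10]. For the kernel $\varphi_k\otimes\varphi_k$, the middle term equals $Z_{k,m}^2-1+o_p(1)$, where
$$Z_{k,m}=\sqrt{\tfrac{mn}{m+n}}\,(G_n-F_m)\varphi_k.$$
The same truncation now gives the joint limit $(Z,S)$. The last coordinate follows from
$$P_{m,n}=\frac{S_{m,n}}2-\frac{mn}{m+n}\{Q(F_m,G_n)-\tfrac12\}\{Q(G_n,F_m)-\tfrac12\}.\qquad∎$$

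**Proof of Theorem 3.** Let $\Delta(y,z)$ be the change in $U_m(y)$ when $z$ is appended to the sample. Thus $\Delta_{m+1}(y)=\Delta(y,X_{m+1})$.

***Halfspace depth.*** Appending $z$ increases $K(x)$ by $I_z(x)\in\{0,1\}$. Here $I_z(x)=1$ exactly when $z$ lies in every sample-minimal halfspace at $x$. In particular, $I_z(z)=1$. With $\iota(x)=I_z(y)-I_z(x)$,
$$\Delta(y,z)=\frac12\int\iota(x)\,1\big\{K(x)-K(y)\in\{0,\iota(x)\}\big\}\,dF(x).\tag{15}$$

*Pointwise limits.* Fix $y$ with $t=D(y)\in(0,t^*)$ and a unique minimal halfspace. By Fubini's theorem, almost every $z$ lies off $\partial H_y$, and lies off $\partial H_{x(t,v)}$ for almost every $v$. Fix such a $z$, or take $z=y$. In the latter case, Lemma 6 gives $y\notin H_{x(t,v)}$ for almost every $v$.

Let $\Omega_k$ be the set of $v$ for which $H_{x(t,v)}$ is unique and
$$1\{u\cdot z\ge u\cdot x\}=1\{z\in H_{x(t,v)}\}$$
whenever $x=x(t_1,v)$, $|t_1-t|\le1/k$ and $\Psi_x(u)\le t+1/k$. By compactness, $\Omega_k$ increases to a set of full measure.

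Fix $k$. On $\mathcal G$ and for large $m$, (9) gives $I_z(y)=1\{z\in H_y\}$. It also gives $I_z(x)=1\{z\in H_{x(t,v)}\}$ whenever $|K(x)-K(y)|\le1$ and $x/|x|=v\in\Omega_k$. Split $\Omega_k$ into two parts according to this last indicator. Apply Lemma 7(ii) to both parts and to $\mathbb S\setminus\Omega_k$, and let $k\to\infty$. By (15),
$$m\Delta(y,z)\to\int\big[1\{z\in H_y\}-1\{z\in H_{x(t,v)}\}\big]w(t,v)\,dv=\kappa(y,z)\quad\text{in }L^2.\tag{16}$$
For $z=y$, the limit is $g(t)$.

After $y$ is appended, the points tied with it form the set $\{x:K(x)+I_y(x)=K(y)+1\}$. The same argument shows that $m$ times its mass tends to $g(t)$ in $L^2$. So does $mT_m(y)=\Pi_0(y,\mathbb S)$.

*B2 and B3.* All the preceding quantities are bounded in modulus by $M(y)=\sum_{|j|\le1}\Pi_j(y,\mathbb S)$. On $\mathcal Y$, Lemma 7(i) gives $EM(y)\le CD(y)^{-a}$. This bound is $F$-integrable because $a<1/2$. Outside $\mathcal Y$, (11) gives
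$$\int_{\mathcal Y^c}EM\,dF\le CJ\ell^{-A(1-2a)}+o(1),$$
which tends to zero for large $A$. By dominated convergence, the pointwise limits for the self-influence and the two tie masses hold in $L^1$ after integration over $y$. This proves B2, B3 and the limit of the tie probability.

*B1.* On $\mathcal G$, (9) gives $\int I_z(x)\,dF(z)\le C\{D(y)+\delta\}$ whenever $|K(x)-K(y)|\le1$. By (15) and Cauchy–Schwarz,
$$\int m^2\Delta(y,z)^2\,dF(z)\le C\{D(y)+\delta\}M(y)^2.$$
The expectation of the right side is at most $C$ on $\mathcal Y$, by Lemma 7(i). It is at most $CJ^2$ elsewhere, by (11). For $A>8$, we have $J^2F(\mathcal Y^c)\le CJ^2\ell^{-A/2}\to0$. Also, $\int\kappa(y,z)^2\,dF(z)\le2t\,g(t)^2\le C$.

For fixed $y$, the bound $|m\Delta(y,z)|\le M(y)$ allows us to integrate (16) over $z$. Dominated convergence in $y$ then gives B1.

*B4.* We first check the hypotheses of Lemma 4, using the linearization of [13]. Let $x_m\to x$, where $H_x$ is unique. Let $H$ be minimal and $\hat H$ sample-minimal at $x_m$. Then
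$$\sqrt m(F_m-F)(\hat H)\le\xi_m(x_m)\le\sqrt m(F_m-F)(H).$$
Both halfspaces converge to $H_x$ in probability. The Donsker property therefore gives $\xi_m(x_m)=\sqrt m(F_m-F)(H_x)+o_p(1)$. So Lemma 4 applies for $F$-almost every $y$.

It remains to dominate. Let $t=D(y)\ge\delta$, and suppose that $\mathcal G$ holds and $h_m(x,y)\ne h(x,y)$. By (9), the minimal and sample-minimal halfspaces at $x$ and $y$ have $F$-mass at most $2t$. Hence $|D(x)-t|\le2\Xi_m(2t)$. Lemma 5 and (7) give
$$\sqrt m\,|EU_m(y)-U(y)|\le C\sqrt{\log(e/t)},$$
which is square integrable under $F$.

If $t<\delta$, then on $\mathcal G$ we have $|U_m(y)-U(y)|\le F\{D\le3\delta\}\le C\sqrt\delta$. Such $y$ contribute $O(m\delta^{3/2})=o(1)$ to the expression in B4. This proves B4. Note that B1, B4 and (16) used only $a\le1/2$.

***Mahalanobis depth.*** Take $\mu=0$ and $\Sigma=I$. Let $\vartheta(z)=(z,zz^\top)$ and $\theta_0=F\vartheta$. For a vector $\theta$ of first and second moments in a small closed ball about $\theta_0$, let $r_\theta$ be the associated Mahalanobis distance. Let $U_\theta$ be the associated rank function.

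The function $\log(1+r_\theta(x))$ is Lipschitz in $\theta$, uniformly in $x$. The bound on $f$ shows that $\log(1+r_\theta(X))$ has a uniformly bounded density. Therefore $U_\theta(y)$ is Lipschitz in $\theta$, uniformly in $y$.

Write the ellipsoid $\{r_\theta\le r_\theta(y)\}$ in polar coordinates. Since $f$ is continuous, $U_\theta(y)$ has a jointly continuous $\theta$-gradient near $(\theta_0,y)$ for each $y\ne0$. Along $\theta=\theta_0+\eta\{\vartheta(z)-\theta_0\}$,
$$r_\theta(x)^2=|x|^2-\eta\{2x\cdot z+(x\cdot z)^2-|x|^2\}+O(\eta^2).$$
The derivative of $U_\theta(y)$ in this direction is thus (3).

Let $\hat\theta_m$ be the Euclidean projection of $F_m\vartheta$ onto the ball. The variables $m|F_m\vartheta-\theta_0|^2$ converge in law and have the same mean as their limit, so they are uniformly integrable. In particular, $P(\hat\theta_m\ne F_m\vartheta)=o(m^{-1})$. It therefore suffices to verify B1–B4 for $U_m=U_{\hat\theta_m}$.

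We have $m|\Delta_m|\le C|\vartheta(X_m)-F_{m-1}\vartheta|$, and the square of the right side is uniformly integrable. The mean value theorem gives B1 and B2 in probability, and hence in $L^2$. B3 holds with $\tau=0$. Finally,
$$\sqrt m\Big\{U_m(Y)-U(Y)-\frac1m\sum_i\kappa(Y,X_i)\Big\}$$
tends to zero in probability and is bounded in modulus by $C\sqrt m|F_m\vartheta-\theta_0|$. It thus tends to zero in $L^2$, which gives B4.

If $|x|=|y|$ and $x\ne y$, then $\psi(x,y)<\psi(y,y)$. So $c_F>0$ when $d\ge2$.

***Spatial depth.*** The map $\Lambda$ is a homeomorphism of $\mathbb R^d$ onto the open unit ball [11]. We have $\nabla s(x)=\{I-s(x)s(x)^\top\}/|x|$. Since $f$ is bounded and $d\ge2$, $\Lambda$ has the continuous positive definite Jacobian $E\nabla s(x-X)$. So $\Lambda(X)$ has a continuous density $p$, given by $p(\Lambda(x))=f(x)/\det\nabla\Lambda(x)$. In Lemma 4 we take $t^*=1$ and
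$$x(t,v)=\Lambda^{-1}((1-t)v),\qquad w(t,v)=p((1-t)v)(1-t)^{d-1}.$$

Let $\Lambda_m$ be the sample version of $\Lambda$. When the sample is not collinear, $\Lambda_m$ is strictly monotone and hence injective. Given the sample, $\Lambda_m(Y)$ then has the density $p_m(\Lambda_m(x))=f(x)/\det\nabla\Lambda_m(x)$. We set $p_m=0$ outside the image of the non-sample points. In particular, there are no ties, and B3 holds.

*The densities are bounded.* Choose three small balls of positive mass such that every line is at distance at least $c$ from one of them. Outside an event of probability $Ce^{-cm}$, each ball contains at least $cm$ observations. Form $cm$ disjoint triples with one point in each ball.

Seen from any $x$, two points $z,z_1$ of each triple subtend an angle $\theta$ with $\sin\theta\ge c/(1+|x|)$. For the corresponding unit vectors $e,e_1$, we have $\det(2I-ee^\top-e_1e_1^\top)=2^{d-2}\sin^2\theta$. Therefore
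$$\det\{\nabla s(x-z)+\nabla s(x-z_1)\}\ge c(1+|x|)^{-d-2}.$$
The function $\det^{1/d}$ is superadditive on positive semidefinite matrices, so the same lower bound holds for $\det\nabla\Lambda_m(x)$. Thus $p_m\le C$. The exceptional event is negligible in all moments used below.

*The densities converge.* The coordinates of $z\mapsto s(x-z)$ form bounded VC-subgraph classes, since their subgraphs form semialgebraic families. In particular, $\Lambda_m\to\Lambda$ uniformly almost surely. If $\Lambda_m(x_m)=\zeta$ for a fixed $\zeta$ in the open ball, then $x_m\to x=\Lambda^{-1}(\zeta)$.

Bound $\nabla s(z)$ from below by the bounded, uniformly continuous matrix function $\min(1,|z|^2/\eta^2)\nabla s(z)$, and let $\eta\to0$. This gives $\liminf\det\nabla\Lambda_m(x_m)\ge\det\nabla\Lambda(x)$. Hence $\limsup p_m\le p$ pointwise, almost surely. By bounded convergence,
$$\|p_m-p\|_1=2\int(p_m-p)_+\to0\quad\text{almost surely}.$$
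In particular, $p\le C$.

*B1 and B2.* Put $\psi_m(x,z)=m|\Lambda_m(x)|-|m\Lambda_m(x)+s(x-z)|$. Then $|\psi_m|\le1$ and $\psi_m(z,z)=\psi(z,z)=0$. Also, $\psi_m(x_m,z)\to\psi(x,z)$ if $x_m\to x\ne z$ and $\Lambda(x)\ne0$.

Appending $z$ can change the order of $x$ and $y$ only if $|\Lambda_m(x)|$ and $|\Lambda_m(y)|$ differ by at most $2/m$. Hence $m|\Delta(y,z)|\le C$. Fix $y$ with $\Lambda(y)\ne0$, and substitute $\zeta=\Lambda_m(x)=(|\Lambda_m(y)|+\sigma/m)v$. For large $m$,
$$m\Delta(y,z)=\frac12\int_{\mathbb S}\int_{-2}^2\big[\operatorname{sgn}\{\sigma+\psi_m(y,z)-\psi_m(x,z)\}-\operatorname{sgn}\sigma\big]\,p_m(\zeta)|\zeta|^{d-1}\,d\sigma\,dv.$$

By bounded convergence, we may replace the two $\psi_m$ terms by $\psi(y,z)$ and $\psi(x(t,v),z)$, where $t=D(y)$. Replacing $p_m$ by $p$ then costs at most
$$m\int1\big\{\big||\zeta|-|\Lambda_m(y)|\big|\le2/m\big\}\,|p_m-p|(\zeta)\,d\zeta.$$
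The $F$-average of this bound over $y$ is at most $C\|p_m-p\|_1$, which tends to zero.

Since $p$ is continuous and $\frac12\int_{-2}^2\{\operatorname{sgn}(\sigma+r)-\operatorname{sgn}\sigma\}\,d\sigma=r$ for $|r|\le2$, the remaining integral converges to (3). The argument includes the case $z=y$. As $m\Delta$ is bounded, B1 and B2 follow.

*B4.* The map $x\mapsto s(x-\cdot)$ is continuous in $L^2(F)$, and the norm is differentiable away from zero. The Donsker property therefore gives the hypotheses of Lemma 4. Since $g$ is bounded, $\sqrt m\,|EU_m(y)-U(y)|\le CE\|\xi_m\|_\infty\le C$. Dominated convergence gives B4.

Finally, if $x\ne y$ have the same depth, strict monotonicity of $\Lambda$ gives
$$-\psi(x,y)-\psi(y,x)=\frac{\{\Lambda(x)-\Lambda(y)\}\cdot s(x-y)}{|\Lambda(x)|}>0.$$
Symmetrizing the integral that defines $E\kappa(Y,Y)$ shows that $c_F>0$. ∎

**Proof of Theorem 4.** As noted above, B1, B4 and (16) remain valid for $a=1/2$.

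The event $\mathcal E_i$ implies $|K^{(12)}(X_i)-K^{(12)}(Y)|\le2$. Applying (11) to the sample of size $m-2$ gives $P(\mathcal E_1)\to0$ and
$$P(\mathcal E_1\cap\mathcal E_2)\le C\delta^2\int_0^1(t+\delta)^{-1}t^{-1/2}\,dt+O(m^{-10})=O(\delta^{3/2})=o(m^{-1}).$$
So (5) holds. This was the only use of B2 and B3 in Lemma 3. The proof of Theorem 2 now gives
$$mR^\circ_{mn}=-\sum_i(U_m-U^{(i)})(X_i)+O_p(1).$$

The summands are nonnegative, by (15) and $I_y(y)=1$. For fixed $k$, (16), symmetry and the law of large numbers give
$$\frac1m\sum_i\min\{m(U_m-U^{(i)})(X_i),k\}\to\int\min\{g(t),k\}\,g(t)\,dt$$
in probability. The right side tends to $\int g^2=\infty$ as $k\to\infty$. ∎
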